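# The Log-Sigmoid multipliers method without the parabolic branch: convergence and pentational complexity in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of the Log-Sigmoid (LS) multipliers method with dynamic scaling can almost annihilate a Lagrange multiplier, but cannot more than double it. For this reason R. Polyak attached a parabolic branch to the LS transformation. We determine what the method does in Linear Programming (LP) when the branch is left out and the minimizations are exact.

The method converges for every LP with a nonempty bounded optimal set and a Slater point, from every positive dual feasible start. No nondegeneracy is needed.

Its worst-case number of steps, however, grows by pentation, the operation obtained by iterating the tower function. For LPs with $m$ constraints and data of polynomial bit length, halving the dual gap takes $2\uparrow\uparrow\uparrow 2^{\Theta(m)}$ steps in the worst case. The lower bound holds from the standard start $(1,\dots,1)$ and for every scaling parameter $k\ge1$. On the same LPs the method with the parabolic branch halves the gap in one step.

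**Key words.** nonlinear rescaling – Log-Sigmoid transformation – Fermi-Dirac distance – linear programming – pivot rule – worst-case complexity

## 1. Introduction

A Nonlinear Rescaling method replaces each constraint $c_i(x)\ge0$ by an equivalent one, minimizes the Lagrangian of the new problem, and updates the multipliers. Polyak [15] combined the LS transformation with the rule of Tseng and Bertsekas [17], which keeps each scaling parameter inversely proportional to its multiplier. The update is then

$$\lambda_i^{s+1}=\frac{2\lambda_i^s}{1+\exp\big(kc_i(x^{s+1})/\lambda_i^s\big)} .$$

A satisfied constraint turns a small multiplier $\lambda$ into roughly $e^{-\mathrm{const}/\lambda}$, while a violated one turns it into at most $2\lambda$. It is pointed out in [15, Sect. 3] that this imbalance might harm convergence, and the transformation is therefore continued by a parabola for $t\le-\ln2$. The convergence theorems of [15] concern the modified method. We ask whether the parabola is needed in LP, and how much it gains.

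The existing theory does not answer this. The convergence results for dynamic scaling [2], [5], [15], [16] use kernels that are finite on the whole positive half-line, whereas the Fermi-Dirac kernel of the unmodified method is finite only on $[0,2]$. Updates with a bounded growth factor are studied in [6] and [14], under other rules for the scaling parameters. Nor is convergence evident. For $k\to\infty$ a step optimizes the dual objective over the box $0\le u\le2\lambda$, so it resembles a full affine scaling step, and affine scaling with long steps can converge to a nonoptimal point [12]. To our knowledge neither convergence nor a complexity bound has been published for the unmodified method with dynamic scaling.

Our first result is that the method converges on every LP satisfying the assumptions of Sect. 2. Let $V\le2^m$ be the number of objective values at dual vertices that are better than the starting value. After about $2\uparrow\uparrow\uparrow V$ steps at the latest, the gap decreases like the reciprocal of a tower of exponentials (Theorem 1).

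Our second result is that this bound has the right form. There are LPs with $6N+2$ constraints and polynomial bit length on which $2\uparrow\uparrow\uparrow2^{N-1}$ steps do not halve the gap (Theorem 4).

The reason is that a constraint which stays passive for $T$ steps needs a tower of height about $T$ to regain its multiplier. Meanwhile the other passive multipliers keep falling. As a result the method moves from vertex to vertex like a simplex method that serves violated constraints in order of arrival (Theorem 2). We construct an exponentially long path for this rule (Theorem 3).

The construction is a deformed product in the tradition of Klee and Minty [10], [1]. Holding back the high digits of a counter while the low ones run is the central idea of the lower bounds for policy iteration and for history-based pivot rules [3], [7], [8]; we realize it by a different device. Interior trajectories that follow simplex paths were found by Megiddo and Shub [13], and a cascade of growing delays underlies the lower bound for softmax policy gradient in [11].

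Section 2 states the problem and Sect. 3 describes the method. Section 4 proves convergence and the upper bound. Section 5 relates the method to a pivot rule, Sect. 6 constructs the long path, and Sect. 7 derives the lower bound. Section 8 lists some open questions.

## 2. The problem and the basic assumptions

Let $A$ be an $m\times n$ matrix and $c(x)=Ax-b$. We consider the pair

$$f^*=\min\{(a,x)\mid c(x)\ge0\}=\max\{(b,\lambda)\mid\lambda\in Q\},\qquad Q=\{\lambda\in\mathbb R^m_+: A^T\lambda=a\},$$

under the following assumptions.

**A.** The primal optimal set $X^*$ is nonempty and bounded.

**B.** There is $\hat x$ with $c(\hat x)>0$.

**C.** The starting vector $\lambda^0$ is positive and belongs to $Q$.

Any executable step produces a positive vector in $Q$, so C holds after one step whenever the method is defined at all.

The *gap* is $F(\lambda)=f^*-(b,\lambda)$. For every $x\in\mathbb R^n$,

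$$F(u)-F(\lambda)=(c(x),u-\lambda),\qquad u,\lambda\in Q. \tag{1}$$

By A, $\operatorname{rank}A=n$. By B, the set $Q_0=\{\lambda\in Q:F(\lambda)\le F(\lambda^0)\}$ is a polytope. A *basic solution* is a point $x$, feasible or not, at which $n$ constraints with independent gradients vanish.

We put

$$\operatorname{Tow}(0)=\operatorname{Pen}(0)=1,\qquad \operatorname{Tow}(r+1)=2^{\operatorname{Tow}(r)},\qquad \operatorname{Pen}(r+1)=\operatorname{Tow}(\operatorname{Pen}(r)).$$

Thus $\operatorname{Pen}(r)=2\uparrow\uparrow\uparrow r$. We write $\log^{**}y$ for the least $r$ with $\operatorname{Pen}(r)\ge y$.

## 3. The Log-Sigmoid multipliers method

The LS transformation is $\psi(t)=2\ln\frac{2}{1+e^{-t}}=t-2\ln\cosh\frac t2$. Its derivative $\psi'(t)=\frac2{1+e^t}=1-\tanh\frac t2$ takes values in $(0,2)$ and satisfies

$$e^{-|t|}\le\psi'(t)\le2e^{-t},\qquad|\psi'(t)-1|\ge\tfrac13\min\{1,|t|\},\qquad\psi'(t)\ge\tfrac32\ \text{ for }t\le-2. \tag{2}$$

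A step maps $\lambda=\lambda^s$ to $(x^+,\lambda^+)=(x^{s+1},\lambda^{s+1})$ by

$$x^+=\operatorname{argmin}_x\Big\{(a,x)-\sum_i k_i^{-1}\lambda_i^2\,\psi\big(k_ic_i(x)/\lambda_i\big)\Big\},\qquad\lambda_i^+=\lambda_i\,\psi'\big(k_ic_i(x^+)/\lambda_i\big). \tag{3}$$

The *LS method* is (3) with $k_1=\dots=k_m=k>0$. This is the method (19)–(21) of [15] with the unmodified $\psi$. Unequal constants $k_i>0$ correspond to a rescaling of the constraints and will be convenient in Sect. 5. Inverting $\psi'$ gives

$$k_ic_i(x^+)=\lambda_i\ln\frac{2\lambda_i-\lambda_i^+}{\lambda_i^+}. \tag{4}$$

**Lemma 1.** *Let $\lambda\in Q$ be positive. Then*

1. *the step (3) is uniquely defined, and $\lambda^+$ and $2\lambda-\lambda^+$ are positive vectors in $Q$;*
2. *for every $u\in Q$ with $u\le2\lambda$,*
$$F(\lambda^+)+\sum_ik_i^{-1}(\lambda_i^+-\lambda_i)^2\le F(u)+2\sum_ik_i^{-1}(u_i-\lambda_i)^2, \tag{5}$$
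*and in particular $F(\lambda^+)\le F(\lambda)$;*
3. *$x^+$ is a convex combination of basic solutions.*

*Proof.* 1) Since $A^T\lambda=a$, the function in (3) equals
$$(b,\lambda)+2\sum_ik_i^{-1}\lambda_i^2\ln\cosh\big(k_ic_i(x)/2\lambda_i\big).$$
It is strictly convex and coercive. Its gradient at $x^+$ is $a-A^T\lambda^+$, and $0<\lambda^+<2\lambda$.

2) This is the prox interpretation of [15]. The Fermi-Dirac kernel is
$$\varphi(t)=t\ln t+(2-t)\ln(2-t)=\sum_{j\ge1}\frac{(t-1)^{2j}}{j(2j-1)},$$
so $(t-1)^2\le\varphi(t)\le2(t-1)^2$ on $[0,2]$. By (4), the convex function $(c(x^+),u)+\sum_ik_i^{-1}\lambda_i^2\varphi(u_i/\lambda_i)$ of $u$ is stationary at $\lambda^+$. Now use (1).

3) We have $\lambda^+-\lambda=-\Omega c(x^+)$ for a positive diagonal matrix $\Omega$. Hence $A^T\Omega(Ax^+-b)=0$, that is, $x^+$ is a weighted least squares solution of $Ax=b$. Every such solution is a convex combination of basic solutions [4]. ∎

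We measure small multipliers on two scales. Let $Z\ge3$ bound all $k_i|c_i(x)|$ at basic solutions, and hence at all iterates. Put $E_0=4Z$ and $E_{h+1}=2^{E_h}$. The *depth* and the *height* of $\mu>0$ are

$$\operatorname{dp}(\mu)=\log_2(1/\mu),\qquad\operatorname{ht}(\mu)=\min\{h\ge0:4Z/\mu\le E_h\}.$$

**Lemma 2.**

1. *A step changes $\operatorname{ht}(\lambda_i)$ by at most one, and does not raise it if $c_i(x^+)\le0$.*
2. *Halving a positive depth lowers the height by at most one.*
3. *$\operatorname{dp}(\mu)\le E_{\operatorname{ht}(\mu)}$. If $h\ge0$ and $\operatorname{ht}(\mu)\ge h+3$, then $\operatorname{dp}(\mu)\ge100E_h$.*

*Proof.* Note that $E_h\ge12$ and $E_{h+1}\ge E_h^2$. Put $Y=4Z/\lambda_i$. By (2), $Y/2\le Y^+\le Ye^{Y/4}$. Since $E_he^{E_h/4}\le E_{h+1}$, this gives 1). Halving the depth replaces $Y$ by at least $\sqrt Y$, which gives 2). The first claim of 3) is clear. For the second, $4Z/\mu>E_{h+2}$ implies $\operatorname{dp}(\mu)>2^{E_h}-E_h\ge100E_h$. ∎

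## 4. Convergence of the Log-Sigmoid multipliers method

In this section all $k_i$ equal $k$. Let

$$0=\phi_0<\phi_1<\dots<\phi_V=F(\lambda^0)$$

be the values of $F$ at the vertices of $Q_0$. All but possibly the last are attained at vertices of $Q$, so $V\le2^m$. If some positive vector is dual optimal, then $c(x^*)=0$ for $x^*\in X^*$, so $F\equiv0$ and $x^1=x^*$. We exclude this trivial case. Then $V\ge1$ and $F(\lambda^s)>0$ for all $s$.

Fix an integer $K\ge\max\{16,m,k,1/k\}$ such that

- $\|\lambda\|_1\le K$ on $Q_0$, and $\|c(x)\|_\infty\le K$ at all basic solutions;
- $\lambda_i^0\ge1/K$ for all $i$;
- $\phi_V\le K$, and $\phi_{j+1}-\phi_j\ge2/K$ for all $j<V$.

If $A,a,b,k,\lambda^0$ are rational, Cramer's rule allows $\log K$ to be polynomial in their bit length.

**Lemma 3.** *Let $\lambda\in Q_0$ be positive and $\beta>0$. Suppose that either*

*(a) $\phi_j+\beta\le F(\lambda)\le\phi_{j+1}-\beta$ for some $j$, or*

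*(b) $F(\lambda)\ge1/K$ and $\beta\le K^{-2}\min_i\lambda_i$.*

*Then*
$$F(\lambda^+)+k^{-1}\|\lambda^+-\lambda\|^2\le F(\lambda)-\beta+4k^{-1}K^4\beta^2. \tag{6}$$
*If also $\beta\le K^{-6}$, then $F(\lambda^+)\le F(\lambda)-\beta/2$.*

*Proof.* In case (a), write $\lambda$ as a convex combination of vertices of $Q_0$ and group them by value:

$$\lambda=(1-\alpha)y+\alpha z,\qquad y,z\in Q_0,\quad F(y)\le\phi_j,\quad F(z)\ge\phi_{j+1}. \tag{7}$$

In case (b), let $y$ be a dual solution and $z=\lambda$. In both cases put $\theta=\beta/(F(z)-F(y))\le K\beta$ and $u=\lambda+\theta(y-z)$.

In case (a) we have $\theta\le\min\{\alpha,1-\alpha\}$. In case (b) we have $\theta\le K^{-1}\min_i\lambda_i\le1$. Either way $0\le u\le2\lambda$. Moreover $F(u)=F(\lambda)-\beta$ and $\|u-\lambda\|^2\le2K^4\beta^2$. So (5) gives (6). The last claim follows from $4K^5\beta\le1/2$. ∎

Just above a vertex value the gap approaches that value as fast as any multiplier can fall.

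**Lemma 4.** *Let $\lambda\in Q_0$ be positive and $j<V$. Suppose $\varepsilon=F(\lambda)-\phi_j\le K^{-10}$ and $\varepsilon^+=F(\lambda^+)-\phi_j>0$. Write $c=c(x^+)$. Then*

1. *$\|\lambda^+-\lambda\|\le2K^2\varepsilon$, $\ |(c,\lambda)|\le K^6\varepsilon$, and $\min\{\lambda_i,|c_i|\}\le K^4\varepsilon$ for all $i$;*
2. *$K^{10}\varepsilon^+\le2^{-1/(K^{10}\varepsilon)}$;*
3. *if $j\ge1$, then $c_i<-K^4\varepsilon$ for some $i$.*

*Proof.* 1) The first bound is (6) with $\beta=\varepsilon$. By (2), $\min\{\lambda_i,k|c_i|\}\le3|\lambda_i^+-\lambda_i|$, which gives the third. The second follows from the third because $\lambda_i,|c_i|,m\le K$.

2) Decompose $\lambda^+=(1-\alpha)y+\alpha z$ as in (7). Then $\varepsilon^+\le\alpha K$. By (1) and part 1,
$$(c,z)=F(z)-F(\lambda)+(c,\lambda)\ge2/K-\varepsilon-K^6\varepsilon\ge1/K .$$
Hence $c_iz_i\ge K^{-2}$ for some $i$, and so $c_i,z_i\ge K^{-3}$. Part 1 now forces $\lambda_i\le K^4\varepsilon$.

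Put $\omega=1/(K^{10}\varepsilon)\ge1$. Then $kc_i/\lambda_i\ge K^2\omega$. Since $\alpha z_i\le\lambda_i^+$, we obtain from (2)
$$K^{10}\varepsilon^+\le K^{14}\lambda_i^+\le2K^{18}\varepsilon\,e^{-K^2\omega}\le2K^8e^{-K^2\omega}\le2^{-\omega}.$$

3) For a dual solution $\lambda^*$ we have $(c,\lambda^*)=(c,\lambda)-F(\lambda)\le-1/K$. So some $c_i\le-K^{-2}<-K^4\varepsilon$. ∎

**Theorem 1.** *If A, B and C hold, then for any $k>0$:*

1. *the sequence $\{\lambda^s\}$ of the LS method converges to a dual solution, and $\operatorname{dist}(x^s,X^*)\to0$;*
2. *with $s^*=\operatorname{Pen}(V+\log^{**}2K)$,*
$$F(\lambda^{s^*+r})\le\frac{K^{-10}}{\operatorname{Tow}(r)},\qquad r=0,1,2,\dots$$

*Proof.* Take $Z=K^2$. Then $\operatorname{ht}(\lambda_i^0)\le1$ and $E_h\le\operatorname{Tow}(K-1+h)$. Let $n_i(s)$ be the number of points among $x^1,\dots,x^s$ at which $c_i<0$. By Lemma 2,

$$1/\lambda_i^s\le\operatorname{Tow}\big(K+s-n_i(s)\big). \tag{8}$$

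Let $t_j$ be the first $s$ with $F(\lambda^s)\le\phi_j$, and $r_j$ the first $s$ with $F(\lambda^s)\le\phi_j+K^{-10}$. We have $t_V=0$. Fix $j<V$, suppose that $t_{j+1}$ is finite, and put
$$X=\operatorname{Tow}(K+t_{j+1}),\qquad\beta=K^{-10}/X.$$

*Leaving the value $\phi_{j+1}$.* One step after $t_{j+1}$ the gap is at most $\phi_{j+1}-\beta$. This is trivial if the gap at $t_{j+1}$ is below $1/K$. Otherwise it follows from (8) and Lemma 3(b), applied with $2\beta$. From then until $r_j$, Lemma 3(a) reduces the gap by at least $\beta/2$ per step. Therefore

$$r_j\le t_{j+1}+1+2K/\beta\le3K^{11}X. \tag{9}$$

*Passing the value $\phi_j$.* Put $\varepsilon_s=F(\lambda^s)-\phi_j$, and consider the steps $s\ge r_j$ with $\varepsilon_{s+1}>0$. By Lemma 4(2),

$$\varepsilon_s\le K^{-10}/\operatorname{Tow}(s-r_j). \tag{10}$$

Call such a step *exceptional* if $c_i(x^{s+1})<-K^4\varepsilon_s$ for some $i$. For this $i$, Lemma 4(1) and (10) give $1/\lambda_i^s\ge\operatorname{Tow}(s-r_j)$. Comparing with (8) we get $n_i(s)\le K+r_j$. The step increases $n_i$, so there are at most $m(K+r_j+1)$ exceptional steps.

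If $j\ge1$, all the steps considered are exceptional by Lemma 4(3). Hence $t_j\le r_j+m(K+r_j+1)+1$, and (9) yields

$$t_j+2K\le K^{13}X\le X^2\le\operatorname{Tow}(t_{j+1}+2K).$$

For $j=0$, (9) gives the same bound for $r_0+2K$. So $r_0$ is at most the result of applying $\operatorname{Tow}$ to $2K$ a total of $V$ times. Thus $r_0\le s^*$, and (10) with $j=0$ proves 2).

By Lemma 4(1) and (10), $\sum_s\|\lambda^{s+1}-\lambda^s\|<\infty$, so $\lambda^s$ converges to a dual solution. Only finitely many steps are exceptional, so $\liminf_s c_i(x^s)\ge0$ for all $i$. Also $(a,x^{s+1})-(b,\lambda^s)=(c(x^{s+1}),\lambda^s)\to0$. Hoffman's error bound [9] for the system $c(x)\ge0$, $(a,x)\le f^*$ now gives $\operatorname{dist}(x^s,X^*)\to0$. ∎

## 5. The Log-Sigmoid method as a simplex method

From now on $Q$ is a polytope. Let $v$ be a vertex with exactly $n$ positive coordinates, whose indices we call *basic*. Let $x_v$ be the basic solution defined by these indices. By (1),

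$$F(\lambda)=F(v)+\sum_{i\ \text{nonbasic}}c_i(x_v)\lambda_i,\qquad\lambda\in Q. \tag{11}$$

A nonbasic index is *violated* at $v$ if its reduced cost $c_i(x_v)$ is negative, and *passive* if it is positive. We call $v$ *regular* if every nonbasic index is violated or passive. For nonbasic $i$, let $v^i$ be the adjacent vertex reached by bringing $i$ into the basis.

We choose the constants anew. Let $K=2^\nu\ge\max\{16,m\}$, with $\nu$ an integer, be such that

- all nonzero coordinates of vertices lie in $[1/K,K]$;
- all nonzero differences of $F$ between vertices are at least $1/K$ in absolute value;
- $\|c(x)\|_\infty\le K$ at all basic solutions.

Put $\eta=1/(4K^2)$, $C=20\nu$ and $M=100C$. We consider (3) with

$$\kappa\le k_i\le\kappa^2\quad(i=1,\dots,m),\qquad\kappa\ge2^M, \tag{12}$$

and define heights with $Z=\kappa^2K$.

**Lemma 5.** *Let $\lambda\in Q$ be positive, with $\lambda_i\le\eta$ for all $i$ in a set $J$. Suppose the $r$-th coordinate is positive at every vertex of the face $\{u\in Q:u_J=0\}$. Then $\lambda_r^+\ge1/(2K)$ and $|c_r(x^+)|\le1/(2K^3)$.*

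*Proof.* Both $\lambda^+$ and $2\lambda-\lambda^+$ lie in $Q$, and their coordinates in $J$ are at most $2\eta$. Write either one as a convex combination of vertices. The vertices outside the face have total weight at most $2\eta mK\le1/2$. So the $r$-th coordinates of both points lie in $[1/(2K),K]$, and (4) gives $|c_r(x^+)|\le K\ln(2K^2)/\kappa\le1/(2K^3)$. ∎

**Lemma 6.** *Let $v$ and $v'=v^p$ be regular vertices, with $p$ violated at $v$, and let $l$ be the index that leaves the basis. Suppose that at some iterate*

- *all multipliers that are nonbasic at $v$ are at most $\eta$;*
- *$\Lambda=\operatorname{dp}(\lambda_p)\ge M$;*
- *every other violated index has depth at least $100\Lambda$.*

*Then after some number $T\in[\Lambda/2,3\Lambda]$ of steps all multipliers that are nonbasic at $v'$ are at most $\eta$. Moreover:*

1. *the height of $\lambda_l$ is then at most $C$;*
2. *the height of each index passive at $v$ has grown by an amount in $[T-C,T]$;*
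3. *for each $i\ne p$ violated at $v$, the height has changed by at most $C$ and the depth has kept at least half its value.*

*Proof.* Let $J$ consist of the nonbasic indices of $v$ other than $p$. We stop as soon as $\lambda_l\le\eta$. We first describe the steps that start with $\lambda_i\le\eta$ for all $i\in J$, and then check that all steps do. Write $c=c(x^+)$.

Apply Lemma 5 to the edge $[v,v']$, and (1) to its ends:
$$c_pv'_p-c_lv_l\le F(v')-F(v)+\frac{mK}{2K^3}\le-\frac1{2K}.$$
So $c_p\le-1/(4K^2)$ or $c_l\ge1/(4K^2)$. By (2) and (12), either $\lambda_p^+\ge\frac32\lambda_p$ or $\lambda_l^+\le\eta$. Thus every step but the last multiplies $\lambda_p$ by at least $3/2$. Since $\lambda_p\le K$, there are at most $1+2(\Lambda+\nu)\le3\Lambda$ steps.

Call a step *early* if it starts with $\lambda_p\le\eta$, and *late* otherwise. The early steps come first, and there are at most $1+2\log_2(K/\eta)\le8\nu$ late ones.

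In an early step Lemma 5 applies to the face $\{v\}$. It gives $\lambda_l^+\ge1/(2K)$, so the step is not the last. It also gives, through (1),
$$|c_iv_i^i-(F(v^i)-F(v))|\le1/(2K)$$
for each nonbasic $i$. Hence $c_i$ has the sign of the reduced cost, and $|c_i|\ge1/(2K^2)$. So the violated multipliers grow. For a passive index, $y=1/\lambda_i\ge4K^2$ satisfies

$$y^+\ge\frac y2\exp\frac{\kappa y}{2K^2}\ge\max\{2^y,4Z\}. \tag{13}$$

Since $\lambda_p$ at most doubles in a step, the late steps are preceded by $T'\ge\Lambda-2\nu-2\ge\Lambda/2$ early ones.

Now we check by induction on the steps that the multipliers in $J$ stay at most $\eta$. A violated one loses at most $3\Lambda$ from a depth of at least $100\Lambda$. A passive one is at least halved in each of the $T'\ge8\nu$ early steps, and at most doubled in each late step. So the description above covers all the steps, and $T-8\nu\le T'\le T\le3\Lambda$.

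After the early steps $\operatorname{ht}(\lambda_l)\le1$, which gives 1) by Lemma 2. A violated multiplier in $J$ keeps half its depth and can gain height only in late steps, which gives 3).

For 2), let $h$ be the initial height. By (13), the first step gives $y^+\ge\max\{4Z,\sqrt{4Zy}\}\ge E_{\max\{h-2,0\}}$. After the early steps, therefore, $y\ge E_{h+T'-3}$. The final height is at least $h+T'-3-8\nu\ge h+T-C$, and at most $h+T$ by Lemma 2. ∎

We call the $T$ steps of Lemma 6 a *phase*. Since heights record the time spent passive, the next entering index is determined by the history of the path.

Let $v_0,\dots,v_P$ be regular vertices, where $v_{t+1}$ is obtained by bringing in an index $p_t$ that is violated at $v_t$. Put

$$W_t(i)=\{r<t:\ i\text{ is passive at }v_r\text{ and nonbasic at }v_r,\dots,v_t\}.$$

**Definition.** The path is a *queue path* if the following holds for each $1\le t<P$ and each $i\ne p_t$ violated at $v_t$. The sets $W_t(i)$ and $W_t(p_t)$ are different, and the largest element of their symmetric difference belongs to $W_t(i)$ and is at least $t-5$.

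So the index that has been violated longest enters, and ties are broken by the recent history.

**Theorem 2.** *Let $v_0,\dots,v_P$ be a queue path and let (12) hold. Let $\lambda^0$ be the solution of $A^T\lambda=a$ whose nonbasic coordinates at $v_0$ are $2^{-M}$ for $p_0$ and $2^{-100M}$ for the others. Then $\lambda^0$ satisfies C, and the run of (3) from $\lambda^0$ begins with phases of lengths $T_0,\dots,T_{P-1}$ such that*

1. *after phase $t$, all multipliers that are nonbasic at $v_{t+1}$ are at most $\eta$;*
2. *$T_0\ge M/2$, and $T_t\ge8T_{t-1}$ for $t\ge1$;*
3. *$T_t\ge\operatorname{Tow}(\lceil T_{t-1}/2\rceil)$ whenever $p_t$ is passive at $v_{t-1}$.*

*Proof.* The vector $\lambda^0$ is a convex combination of $v_0$ and its neighbours, with weight at least $3/4$ on $v_0$. So it satisfies C, and all its heights are at most one.

We show by induction that Lemma 6 applies at the start of each phase $t$. Let $\Lambda_t$ be the depth of $\lambda_{p_t}$ at that moment. The case $t=0$ is clear, so let $t\ge1$.

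The index that has just left the basis is passive at $v_t$, so $p_t$ was nonbasic at $v_{t-1}$. If it was violated there, then $\Lambda_t\ge50\Lambda_{t-1}$ by Lemma 6(3). If it was passive, its height is now at least $T_{t-1}-C$, and Lemma 2(3) gives
$$\Lambda_t\ge100\operatorname{Tow}(\lceil T_{t-1}/2\rceil)\ge100T_{t-1}\ge50\Lambda_{t-1}.$$
Thus $\Lambda_t\ge M$. Once Lemma 6 applies, 2) and 3) follow from $T_t\ge\Lambda_t/2$ and $T_{t-1}\le3\Lambda_{t-1}$.

It remains to compare $p_t$ with another violated index $i$. Let $r\ge t-5$ be the element given by the definition. At the start of phase $r$ all heights are at most
$$1+T_0+\dots+T_{r-1}\le1+T_r/7\le T_r/6.$$
The sets $W_t(i)$ and $W_t(p_t)$ have the same elements greater than $r$. Let $\Sigma$ be the total length of these phases. Applying Lemma 6 to the phases $r,\dots,t-1$, we find that at the start of phase $t$
$$\operatorname{ht}(\lambda_i)\ge T_r+\Sigma-5C,\qquad\operatorname{ht}(\lambda_{p_t})\le T_r/6+\Sigma+5C .$$
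If $p_t$ was basic at one of $v_r,\dots,v_{t-1}$, the second bound is obtained by counting from its last exit from the basis, using Lemma 6(1).

Since $T_r\ge50C$, the two heights differ by at least three. By Lemma 2(3), $\operatorname{dp}(\lambda_i)\ge100\Lambda_t$. ∎

## 6. An exponentially long queue path

The Klee–Minty path is not a queue path, because its most significant pivot remains available while the other pivots are made. We guard each digit of the counter by two indices $R$ and $L$, and arrange that every pivot of the lower digits changes which of the two is violated. Neither of them reaches the head of the queue until the lower digits have finished.

Fix $N\ge1$. The variables are $z_0,\dots,z_N$ and $w_1,\dots,w_N$, and we put $w_{N+1}=0$. We maximize

$$\Phi=z_N+\tfrac12w_1-w_2-\dots-w_N$$

subject to the nonnegativity of $6N+2$ slacks. Level $0$ has the slacks $B^0=z_0-w_1$ and $B^1=1-z_0$. Level $j=1,\dots,N$ has

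$$\begin{aligned}
R_j^0&=z_j-z_{j-1}+w_j-w_{j+1},&\qquad R_j^1&=100^j-z_j-z_{j-1}+w_j,\\
L_j^0&=z_j-z_{j-1}-w_j+5w_{j+1},&L_j^1&=100^j-z_j-z_{j-1}-w_j+6w_{j+1},\\
S_j&=100^{-j}-w_j+13w_{j+1},&S_j'&=100^{-j}+w_j .
\end{aligned}$$

Let $Q\subset\mathbb R^{6N+2}$ be the set of nonnegative slack vectors, and let $F=\max\Phi-\Phi$. The slacks determine the variables. The constraints bound first $w_N,\dots,w_1$ and then $z_0,\dots,z_N$, so $Q$ is a polytope.

**Vertices.** Level $0$ is in state $0$ if $B^0=0$, and in state $1$ if $B^1=0$. A level $j\ge1$ has four states:

| state | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| zero slacks | $R_j^0,\ L_j^0$ | $L_j^0,\ S_j$ | $S_j,\ L_j^1$ | $L_j^1,\ R_j^1$ |

Choose a state for each level. We have
$$R_j^0-L_j^0=R_j^1-L_j^1=2w_j-6w_{j+1}. \tag{14}$$
So $w_j=3w_{j+1}$ in states 0 and 3, and $w_j=100^{-j}+13w_{j+1}$ in states 1 and 2. This determines $w$ and gives $0\le w_j\le1.2\cdot100^{-j}$.

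The zero slack of level 0 and the zero $L$ slacks then determine $z$. Within $0.012$, $z_j$ equals $z_{j-1}$ in states 0 and 1, and $100^j-z_{j-1}$ in states 2 and 3. Hence $|z_j|\le1.1\cdot100^j$.

It follows that $B^0+B^1$, $L_j^0+L_j^1$ and $S_j'$ are positive. Also $S_j>0$ in states 0 and 3, and (14) is positive in states 1 and 2. Thus all slacks not prescribed to be zero are positive, and each choice of states is a nondegenerate vertex. Changing one state by one gives an adjacent vertex. With $H=100^N$ we also have

$$|\Phi|\le0.02H\ \text{ if level $N$ is in state 0},\qquad\Phi\ge0.98H\ \text{ if it is in state 3}. \tag{15}$$

**The path.** The path $\Gamma_0$ moves level $0$ from state 0 to state 1. The path $\Gamma_j$ runs through $\Gamma_{j-1}$ with level $j$ in state 0, moves level $j$ through the states $1,2,3$, and then runs through $\Gamma_{j-1}$ backwards. Its length $\ell_j=2^{j+2}-3$ is odd.

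In either direction, a run through $\Gamma_j$ consists of a forward run through $\Gamma_{j-1}$, a *triple* of pivots at level $j$, and a backward run through $\Gamma_{j-1}$. Along $\Gamma_N$, pivots at level 0 alternate with triples. Let $\tau_j\in\{0,\dots,\ell_j\}$ be the position of the levels $0,\dots,j$ on $\Gamma_j$.

Define signs by $\delta_N=1$ and
$$\delta_{j-1}=\begin{cases}\delta_j&\text{if level $j$ is in state 0 or 1,}\\-\delta_j&\text{if level $j$ is in state 2 or 3.}\end{cases}$$
By downward induction, $\delta_j=1$ during forward runs through $\Gamma_j$ and $\delta_j=-1$ during backward runs. The middle pivot of a triple at level $j$ reverses $\delta_0,\dots,\delta_{j-1}$. The other pivots change no sign.

**Reduced costs.** A bar denotes the reduced cost of a slack, which is zero if the slack is basic. We omit the superscript of $R_j$ and $L_j$ when we mean the currently nonbasic one. By (11), $\Phi$ plus the sum of the slacks weighted by their reduced costs is constant. The coefficients of the $z$ and $w$ variables give

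$$\bar B^1-\bar B^0=\delta_0,\qquad\bar R_j+\bar L_j=-\delta_{j-1},\qquad\bar L_j+\bar S_j-\bar R_j=\sigma_j,$$

where $\bar R_j=0$ in states 1 and 2, and

$$\sigma_1=\tfrac12-\bar B^0,\qquad\sigma_{j+1}=-1-\bar R_j^0+5\bar L_j^0+13\bar S_j+6\bar L_j^1. \tag{16}$$

Define $\xi_j$ by $\sigma_{j+1}=\frac12+\delta_j\xi_j$. Writing $\delta=\delta_{j-1}$ and $\xi=\xi_{j-1}$, we obtain

$$2\bar R_j=-\tfrac12-\delta(1+\xi),\qquad2\bar L_j=\tfrac12-\delta(1-\xi)\qquad\text{in states 0 and 3}, \tag{17}$$

$$\bar L_j=-\delta,\qquad\bar S_j=\tfrac12+\delta(1+\xi)\qquad\text{in states 1 and 2}. \tag{18}$$

**Lemma 7.** *At every vertex of $\Gamma_N$ and for $0\le j<N$, we have $\xi_j=1$ if $\tau_j=0$, $\ \xi_j=0$ if $\tau_j=\ell_j$, and $(-1)^{\tau_j}\xi_j\ge2$ otherwise.*

*Proof.* For $j=0$ this follows from (16). Let $j\ge1$ and assume the claim for $j-1$. In states 1 and 2 we have $\tau_{j-1}=\ell_{j-1}$, so $\xi_{j-1}=0$. Substituting (17) and (18) into (16) gives

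| state of level $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\tau_j$ | $\tau_{j-1}$ | $\ell_{j-1}+1$ | $\ell_{j-1}+2$ | $\ell_j-\tau_{j-1}$ |
| $\xi_j$ | $3\xi_{j-1}-2$ | $8+5\delta_j$ | $-7+5\delta_j$ | $3-3\xi_{j-1}$ |

Since $\ell_{j-1}$ and $\ell_j$ are odd, the claim holds in each column. ∎

By Lemma 7, (17) and (18), all vertices of $\Gamma_N$ are regular. The violated indices of a level $j\ge1$ in state 0 or 3 are as follows.

**Table 1.**

| | $\tau_{j-1}=0$ | $\tau_{j-1}$ odd, $<\ell_{j-1}$ | $\tau_{j-1}$ even, $>0$ | $\tau_{j-1}=\ell_{j-1}$ |
|---|---|---|---|---|
| $\delta_{j-1}=1$ | $R_j$ | $L_j$ | $R_j$ | $R_j$ and $L_j$ |
| $\delta_{j-1}=-1$ | none | $R_j$ | $L_j$ | none |

In states 1 and 2 the only violated index of level $j$ is $L_j$ if $\delta_{j-1}=1$, and $S_j$ if $\delta_{j-1}=-1$.

**Theorem 3.** *$\Gamma_N$ is a queue path. For $t\equiv3\pmod4$, the index $p_t$ is passive at $v_{t-1}$.*

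*Proof.* The first entering index $B^0$ has reduced cost $-1$. Every other pivot belongs to a triple or is the level 0 pivot that follows one. Consider a triple at level $j$, leading from $v_t$ to $v_{t+3}$, where $t\equiv1\pmod4$. Let $B$ be the nonbasic index of level 0 at these vertices. It is basic at $v_{t-1}$. The entering indices $p_t,\dots,p_{t+3}$ are $R_j,L_j,S_j,B$.

*Levels above $j$.* Such a level $i$ stays in state 0 or 3 from $v_{t-1}$ to $v_{t+3}$. By Table 1, one of its indices can be violated both before and after a lower pivot only if that pivot completes a forward run through $\Gamma_{i-1}$. The next pivot would then be at level $i$, which is not the case here. So no index of these levels is violated at two consecutive vertices among $v_{t-1},\dots,v_{t+3}$.

*Level $j$.* Its violated indices at $v_{t-1},\dots,v_{t+3}$ are, in order,
$$\{R_j\},\quad\{R_j,L_j\},\quad\{L_j\},\quad\{S_j\},\quad\emptyset .$$
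In particular $S_j$ is passive at $v_{t+1}$, which is the second claim of the theorem.

*Levels below $j$.* For $1\le i<j$, a backward run through $\Gamma_{i-1}$ ends at $v_t$. So $\tau_{i-1}=0$ during the triple, and $\delta_{i-1}$ takes the values $-1,-1,1,1$. The reduced cost of $B$ takes the values $1,1,-1,-1$. Thus all nonbasic indices below level $j$ are passive at $v_t$ and $v_{t+1}$. At $v_{t+2}$ and $v_{t+3}$ the violated ones are $B,R_1,\dots,R_{j-1}$.

The second row of Table 1 also shows that $R_1$ (if $j\ge2$) is passive at $v_{t-1}$, where $\tau_0=\ell_0$. Likewise $R_i$, for $2\le i<j$, is passive at $v_{t-2}$, where $\tau_{i-1}=2$. These indices remain nonbasic from then until $v_{t+3}$.

So each entering index is violated when it enters. We now compare it with the other violated indices.

- At $v_t$ and at $v_{t+1}$, the entering index was violated at the preceding vertex, while all its competitors were passive there.
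- At $v_{t+2}$ we have $W_{t+2}(S_j)=\{t+1\}$. The set of each competitor contains $t+1$ and at least one of $t-1,t$.
- At $v_{t+3}$ we have $W_{t+3}(B)=\{t,t+1\}$. The set of a competitor above level $j$ contains $t+2$. The set of a competitor below level $j$ contains $t$, $t+1$ and at least one of $t-2,t-1$.

In every case the definition of a queue path is satisfied. ∎

## 7. Worst-case complexity

**Theorem 4.** *For every $N\ge1$ there is an LP with $m=6N+2$ constraints and rational data of bit length polynomial in $N$, which satisfies A, B and C with $\lambda^0=(1,\dots,1)$, and for which the following holds for every $k\ge1$.*

1. *The LS method has $F(\lambda^s)>\frac12F(\lambda^0)$ for all $s\le\operatorname{Pen}(2^{N-1})$.*
2. *The method of [15], with the parabolic branch, has $F(\lambda^1)\le2^{-N}F(\lambda^0)$.*

*Proof.* Write the polytope of Sect. 6 as $Q=\{\lambda\ge0:A^T\lambda=a\}$, with $A$ of full column rank, and write $\Phi=(b,\lambda)+\mathrm{const}$. These data can be chosen of polynomial bit length. Since $Q$ is bounded, B holds by Gordan's theorem. Since $Q$ also contains a positive vector, A holds. By Cramer's rule we can choose the constant $\nu$ of Sect. 5 to be at least $N$ and polynomial in $N$.

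Let $\mu$ be the starting vector that Theorem 2 assigns to $\Gamma_N$. It has polynomial bit length, and $2^{-100M}\le\mu_i\le K$. The required LP has the data
$$\tilde A=\operatorname{diag}(\mu)A,\qquad\tilde a=a,\qquad\tilde b=\Theta\operatorname{diag}(\mu)b,\qquad\Theta=2^{1000M}.$$

Substitute $\tilde x=\Theta x$ and $\tilde\lambda_i=\lambda_i/\mu_i$. The start $\tilde\lambda^0=(1,\dots,1)$ becomes $\mu$, and ratios of gaps are unchanged. The LS method for the new data becomes (3) for the old data, with $k_i=k\Theta\mu_i^2$. These constants satisfy (12) with $\kappa=2^{800M}k$. We may therefore work with the old data.

1) By Theorems 2 and 3, $T_0\ge2=\operatorname{Pen}(1)$ and
$$T_{4q+4}\ge T_{4q+3}\ge\operatorname{Tow}(\lceil T_{4q+2}/2\rceil)\ge\operatorname{Tow}(T_{4q}).$$
Hence $T_{4q}\ge\operatorname{Pen}(q+1)$.

The first run through $\Gamma_{N-1}$ ends with the phase numbered $\ell_{N-1}-1=4(2^{N-1}-1)$. This phase alone has at least $\operatorname{Pen}(2^{N-1})$ steps. It leads to a vertex $v$ at which level $N$ is still in state 0.

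Let $\lambda$ be the iterate after this phase. Its coordinates that are nonbasic at $v$ are at most $\eta$. In a representation of $\lambda$ by vertices, the weight of $v$ is therefore at least $1-mK\eta\ge3/4$. Put $\Phi^*=\max\Phi\ge0.98H$. By (15) and (11),
$$F(\lambda)\ge\tfrac34(\Phi^*-0.02H),\qquad F(\mu)\le F(v_0)+mK2^{-M}\le\Phi^*+0.03H .$$
So $F(\lambda)/F(\mu)\ge\frac34\cdot\frac{0.96}{1.01}>\frac12$. The gap is nonincreasing, which proves 1).

2) By [15, Theorem 1 and (84)], the first step of the modified method minimizes
$$F(u)+\sum_ik_i^{-1}\mu_i^2\,\bar\varphi(u_i/\mu_i)$$
over all of $Q$. Here $\bar\varphi=\varphi$ on $[0,4/3]$ and $\bar\varphi''\le9/4$ on $[1,\infty)$, so $\bar\varphi(t)\le2(t-1)^2$ for all $t\ge0$. Comparing with a dual solution $u$ gives $F(\lambda^1)\le2mK^2/\kappa\le2^{-N}$. Finally $F(\mu)\ge\frac34\cdot0.96H>1$ by the proof of 1). ∎

**Corollary.** *Fix a sufficiently large constant $\gamma$. Let $k=1$ and $\lambda^0=(1,\dots,1)$. Let $\mathcal N(m)$ be the largest number of steps that the LS method needs to halve the gap, over all LPs that satisfy A, B and C and have at most $m$ constraints and bit length at most $m^\gamma$. Then for all large $m$*

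$$2\uparrow\uparrow\uparrow2^{\lfloor(m-8)/6\rfloor}\ \le\ \mathcal N(m)\ \le\ 2\uparrow\uparrow\uparrow2^{m+1}.$$

*Proof.* The lower bound is Theorem 4 with $N=\lfloor(m-2)/6\rfloor$. For the upper bound use Theorem 1, noting that $K^{-10}\le\frac12F(\lambda^0)$, that $V\le2^m$, and that $\log^{**}2K\le2^m$ for large $m$. ∎

## 8. Concluding remarks

In LP the parabolic branch is not needed for convergence, or for fast convergence near the solution. Its role is to lift the restriction $u\le2\lambda$ in (5), so that a multiplier can be restored in one step however long its constraint has been passive. Without it, a single vertex value can cost one application of the tower function, and this can happen exponentially many times in one run.

Our results concern exact minimization and exact arithmetic. The multipliers of Sect. 5 would underflow in any fixed floating point format, so the lower bound describes the mathematical method and says nothing about implementations that bound the multipliers from below.

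The proof of Theorem 1 uses the finiteness of the set of vertex values, and does not cover nonlinear constraints. The best constant in the exponent of the Corollary remains to be found. For the unmodified CHKS transformation of [15, Sect. 8], a passive multiplier is roughly cubed at each step. This suggests a tower of height $2^{\Theta(m)}$ in place of pentation, but we have not proved it.
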